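# A note on the exact limits of conditional PAC-efficient reasoning for arbitrary classes of experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng (2025) showed that a router with a pointwise Probably Approximately Correct (PAC) guarantee at level $\alpha$ can use the fast model with probability at most $\alpha$ when the expert is unrestricted. We determine the exact limit for every separable class of deterministic or stochastic experts, every input distribution and every input. The limit is $\min\{1,\alpha/\bar r(x)\}$, where $\bar r(x)$ is the best bound on the failure probability at $x$ that follows from one linear inequality per sampled input. No valid router exceeds it at any sample size, and one sequence of valid routers attains it asymptotically in all instances at once. The impossibility therefore holds if and only if $\bar r(x)=1$. We also give an exact combinatorial formula for the limiting minimax excess expert usage of every such class.

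## 1 Introduction

The cost of serving a reasoning model can be reduced by sending easy queries to a cheaper model (Ong et al., 2025). PAC reasoning (Zeng et al., 2025) calibrates this choice on data, so that the loss relative to the expensive expert is controlled on average over inputs.

Zeng (2025) asked for the same control at individual inputs, and concluded that it forces deferral with probability at least $1-\alpha$ almost everywhere. This parallels the impossibility of conditional coverage in conformal prediction (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). The argument changes the expert's outputs near the test input, so it presumes that nothing is known about the expert. A revision (Zeng and Jing, 2026) holds the expert fixed and obtains the bound only where the fast model fails. That revision and Huang et al. (2026) recover savings by conditioning on groups. We keep the pointwise guarantee and ask what is possible when the expert is known to lie in a given class.

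Several earlier results bear on this question. Tibshirani et al. (2026) derive conformal impossibility from the Le Cam–Kraft testing bound. Larsson et al. (2026) characterize testability in general by a distance between closed convex hulls, which must still be evaluated in each problem. Müller et al. (2025) show that a large interpolation capacity obstructs inference on the best risk in a model class. With noiseless labels and no errors allowed, the optimal rule answers only when all consistent hypotheses agree (El-Yaniv and Wiener, 2010). Its worst-case abstention rate is governed by the star number (Hanneke and Yang, 2015; Hanneke, 2016), of which Foster et al. (2021) introduced a real-valued version.

This note gives two exact answers, allowing noise and a positive error level. Theorem 3 identifies the largest achievable probability of using the fast model for each class, distribution, expert and input. The two impossibility theorems above are its extreme cases. Theorem 10 identifies the limiting worst-case excess expert usage. To our knowledge, neither quantity has been determined before for general classes.

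The proofs borrow several devices. Resampling from a large sample follows Barber (2020) and Müller et al. (2025). We add a reweighting step that replaces interpolation by one-sided inequalities, and this makes the condition necessary as well as sufficient. Theorem 10 uses leave-one-out symmetrization (Haussler et al., 1994), Ramsey-homogeneous sets as in Alon et al. (2019), and a regularity argument for sequences (compare Axenovich et al., 2013; Drucker, 2013).

## 2 Preliminaries

### 2.1 A router system with a class of experts

Inputs lie in a complete separable metric space $\mathcal X$, and all maps are Borel. Outputs lie in a finite set $\mathcal Y$, such as the token sequences of bounded length. Remark 13 treats infinite output spaces. Let $\Delta$ be the set of probability vectors on $\mathcal Y$, with the $\ell^1$ norm $\|\cdot\|$, and write $\langle h,v\rangle=\sum_y h(y)v(y)$.

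Fix a fast model $\tilde f:\mathcal X\to\mathcal Y$, a loss $\ell$, a tolerance $\epsilon>0$ and a level $\alpha\in(0,1)$. An *expert* is a map $p:\mathcal X\to\Delta$. A deterministic expert $f$ corresponds to $p(x)=\delta_{f(x)}$. The *failure set* and *failure probability* at $x$ are
$$
B(x)=\{y:\ell(\tilde f(x),y)>\epsilon\},\qquad r_p(x)=p(x)\big(B(x)\big).
$$

Knowledge about the expert is expressed by a nonempty class $\mathcal F$ of experts. To ensure measurability, we assume that $\mathcal F$ is *separable*: some countable $\mathcal F_0\subseteq\mathcal F$ approximates every member of $\mathcal F$ arbitrarily well on every finite set of inputs. This holds for the class of all experts, the class of all deterministic experts, and every example below.

The calibration set $\mathcal D_{\rm cal}$ consists of $n\ge1$ independent pairs with $X_i\sim P$ and $Y_i\mid X_i\sim p(X_i)$. The input distribution $P$ is arbitrary and unknown. An *algorithm* is a map $\varphi:(\mathcal X\times\mathcal Y)^n\times\mathcal X\to[0,1]$. It selects the fast model, written $g(x)=0$, with probability $\varphi(\mathcal D_{\rm cal},x)$, and otherwise defers to the expert. Put
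$$
\pi_\varphi(P,p;x)=\mathbb E\,\varphi(\mathcal D_{\rm cal},x)=\mathbb P\big(g(x)=0\big).
$$
The risk at $x$ is $\mathbf 1\{g(x)=0\}\,\ell(\tilde f(x),Y)$, with an independent $Y\sim p(x)$. It exceeds $\epsilon$ with probability $r_p(x)\pi_\varphi(P,p;x)$.

### 2.2 PAC efficiency over a class

**Definition 1** (Conditional PAC efficiency over $\mathcal F$). An algorithm is $(\epsilon,\alpha)$-conditionally PAC efficient over $\mathcal F$, or *valid*, if
$$
r_p(x)\,\pi_\varphi(P,p;x)\le\alpha
$$
for every $P$, every $p\in\mathcal F$ and $P$-almost every $x$.

For real $t$, let
$$
u(t)=\frac{\alpha}{\max\{\alpha,t\}}.
$$
This function is nonincreasing and $(1/\alpha)$-Lipschitz, and $\alpha\le u\le1$ on $[0,1]$. Validity says that $\pi_\varphi\le u(r_p)$. An oracle that knows $p$ can attain equality.

### 2.3 Certificates

A *probe* is an element of the countable set $\mathcal H=(\mathbb Q\cap[-1,1])^{\mathcal Y}$. For $z\in\mathcal X^k$ and $h\in\mathcal H^k$, define
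$$
U(x;z,h)=\sup\big\{r_q(x):q\in\mathcal F,\ \langle h_j,q(z_j)\rangle>0\text{ for all }j\le k\big\},
$$
with $\sup\emptyset=0$. This is the bound on the failure probability at $x$ implied by one linear inequality at each $z_j$. The inequalities are strict, so the supremum can be taken over $\mathcal F_0$. Hence $U$ is jointly measurable in $(x,z)$.

**Definition 2** (Certifiable failure probability). For $p\in\mathcal F$, let $\bar r_{P,p}(x)$ be the infimum of all $b\in[0,1]$ such that, for some $k\ge1$ and $h\in\mathcal H^k$,
$$
P^k\big\{z:\ \langle h_j,p(z_j)\rangle>0\text{ for all }j,\ \ U(x;z,h)\le b\big\}>0.
$$

The value $b=1$ always qualifies. On the displayed event, $p$ competes in the supremum defining $U$. Thus $r_p\le\bar r_{P,p}\le1$.

## 3 The exact limit of conditional PAC efficiency

**Theorem 3** (Exact limit). *Let $\mathcal F$ be any separable class of experts.*

*(a) For every $n$, an algorithm $\varphi$ is valid if and only if*
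$$
\pi_\varphi(P,p;x)\le u\big(\bar r_{P,p}(x)\big)\qquad\text{for all }P,\ p\in\mathcal F,\ x\in\mathcal X.
$$

*(b) There are valid algorithms $\varphi_n$, one for each sample size and not depending on $P$ or $p$, such that*
$$
\lim_{n\to\infty}\pi_{\varphi_n}(P,p;x)=u\big(\bar r_{P,p}(x)\big)\qquad\text{for all }P,\ p\in\mathcal F,\ x\in\mathcal X.
$$

*In particular, $\pi_\varphi(P,p;x)\le\alpha$ holds for all valid algorithms and all sample sizes if and only if $\bar r_{P,p}(x)=1$.*

**Remark 4.** The theorem assumes nothing about atoms, smoothness, convexity or dimension, and it has no exceptional set of inputs. When $\bar r_{P,p}(x)<1$, it gives the exact amount by which the trivial router $\varphi\equiv\alpha$ can be beaten.

*Proof of Theorem 3(a).* Sufficiency follows from $\bar r_{P,p}\ge r_p$. For necessity, fix a valid $\varphi$ and a triple $(P,p,x)$. We may assume $\bar r_{P,p}(x)>0$. Fix $0\le b<\bar r_{P,p}(x)$ and $\theta\in(0,1)$. We construct $(Q,q)$ with $r_q(x)>b$ under which $\varphi$ has almost the same expectation.

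*Step 1: discretize the algorithm.* Let $\mathcal H_\theta\subset\mathcal H$ be a finite $\theta$-net of $[-1,1]^{\mathcal Y}$ in the sup norm. Put $J=|\mathcal H_\theta|$ and $\theta'=\theta(4J)^{-n}$. Apply Lemma 15(i) for each $y\in\mathcal Y^n$. This gives a finite partition of $\mathcal X$ and a $[0,1]$-valued function $\psi(z,y)$, depending on $z\in\mathcal X^n$ only through the cells of its coordinates, such that
$$
e(z):=\max_{y\in\mathcal Y^n}\big|\varphi((z,y),x)-\psi(z,y)\big|
\quad\text{satisfies}\quad \int e\,dP^n\le\theta'.
$$
Refine the partition so that the values of $p$ on each cell have diameter at most $\theta$. For each cell $C$ of positive mass, let $p_C=\mathbb E[p(X)\mid X\in C]$.

*Step 2: draw a large sample.* Let $Z_1,\dots,Z_m$ be independent with law $P$. Consider three properties.

1. Every $Z_i$ lies in a cell of positive mass, and each such cell $C$ receives $N_C\ge\max\{J,mP(C)/2\}$ indices.
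2. $m^{-n}\sum_{i_1,\dots,i_n}e(Z_{i_1},\dots,Z_{i_n})\le4\theta'$.
3. Every $h\in\mathcal H^m$ with $\langle h_i,p(Z_i)\rangle>0$ for all $i$ satisfies $U(x;Z,h)>b$.

The first has probability tending to one. The average in the second has mean at most $\theta'+n^2/m$, so the second has probability at least $1/2$ for large $m$. The third holds almost surely, because $b<\bar r_{P,p}(x)$ and $\mathcal H^m$ is countable. Fix a realization with all three properties.

*Step 3: choose another expert.* Split the indices in each cell $C$ of positive mass into $J$ groups $I_{C,h}$, indexed by $h\in\mathcal H_\theta$, each of size at least $N_C/(2J)$. Choose rationals
$$
t_{C,h}\in\big(\langle h,p_C\rangle-2\theta,\ \langle h,p_C\rangle-\theta\big).
$$
Assign the probe $(h-t_{C,h})/4$ to each $i\in I_{C,h}$. It is positive on $p(Z_i)$ because $\|p(Z_i)-p_C\|\le\theta$. Property 3 gives $q\in\mathcal F$ with $r_q(x)>b$ and
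$$
\langle h,q(Z_i)-p_C\rangle>-2\theta\qquad(i\in I_{C,h}).
$$

*Step 4: reweight the sample.* Let $a_{C,h}$ be the average of $q(Z_i)$ over $I_{C,h}$. Lemma 16 gives convex weights $(\lambda_{C,h})_h$ with
$$
\Big\|\sum_h\lambda_{C,h}a_{C,h}-p_C\Big\|\le4\theta.
$$
Give each $i\in I_{C,h}$ the weight $w_i=P(C)\lambda_{C,h}/|I_{C,h}|\le4J/m$, and let $Q=\sum_iw_i\delta_{Z_i}$.

The laws of the pair (cell of $X$, $Y$) under $(P,p)$ and $(Q,q)$ are within $4\theta$ in $\ell^1$. The two expectations of $\psi$ therefore differ by at most $4n\theta$. Property 2 gives $\int e\,dQ^n\le(4J)^n4\theta'=4\theta$. By Lemma 14,
$$
\pi_\varphi(P,p;x)\le\pi_\varphi(Q,q;x)+(4n+5)\theta\le u(b)+(4n+5)\theta.
$$
Let $\theta\downarrow0$ and then $b\uparrow\bar r_{P,p}(x)$. $\square$

*Proof of Theorem 3(b).* An inequality at a single input cannot be checked from one noisy output. We therefore replace certificates by inequalities between population averages.

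Fix a countable algebra $\mathcal C$ generating the Borel sets of $\mathcal X$. A *template* consists of an integer $k\ge1$, probes $h\in\mathcal H^k$, a rectangle $C=C_1\times\dots\times C_k$ with sides in $\mathcal C$, and rationals $b\in[0,1]$ and $\rho\in(0,1)$. A pair $(Q,q)$ *passes* the template at $x$ if
$$
\mathbb E_{Q,q}\big[\mathbf 1\{X\in C_j\}(h_j(Y)-\rho)\big]>0\qquad(j\le k),\tag{1}
$$
$$
\mathbb E_{Z\sim Q^k}\big[\mathbf 1\{Z\in C\}\big(\rho^k-\mathbf 1\{U(x;Z,h)>b\}\big)\big]>0.\tag{2}
$$

*Step 1: if $q\in\mathcal F$ and $(Q,q)$ passes, then $r_q(x)\le b$.* Since $h_j\le1$, inequality (1) gives $Q(C_j)>0$ and
$$
Q\big(\langle h_j,q(X)\rangle>0\mid C_j\big)>\rho.
$$
Given $Z\in C$, the coordinates of $Z$ are independent. So all $k$ probe inequalities hold with conditional probability greater than $\rho^k$. By (2), the event $U(x;Z,h)>b$ has conditional probability less than $\rho^k$. Some $z$ therefore satisfies all the probe inequalities and $U(x;z,h)\le b$. Hence $r_q(x)\le b$.

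*Step 2: for each rational $b\in(\bar r_{P,p}(x),1]$, the pair $(P,p)$ passes a template with this $b$.* By Definition 2, there are $k$, $h$ and a rational $\rho\in(0,1)$ such that
$$
T=\{z:\langle h_j,p(z_j)\rangle\ge2\rho\text{ for all }j,\ U(x;z,h)\le b\}
$$
has positive measure. Choose $0<\kappa<\rho^k$ with $2\rho(1-\kappa)-\kappa>\rho$. Lemma 15(ii) gives a rectangle $C$ with $P^k(T\mid C)>1-\kappa$. Then (2) holds. So does (1), because $\mathbb E[h_j(Y)\mid X\in C_j]\ge2\rho(1-\kappa)-\kappa$.

*Step 3: the algorithm.* Enumerate the templates and put $N=\lfloor\sqrt n\rfloor$. Form $N$ disjoint batches of $N$ observations. For each of the first $N$ templates that has $k\le N$, estimate each expectation in (1) and (2) by averaging one evaluation of its integrand per batch. *Accept* the template if all $k+1$ estimates exceed $N^{-1/4}$. Let $\hat b$ be the smallest $b$ among accepted templates, or $1$ if there are none. Set
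$$
\varphi_n(\mathcal D_{\rm cal},x)=\frac{\alpha}{\alpha+\delta_n}\,u(\hat b),\qquad \delta_n=Ne^{-\sqrt N/8}.
$$

The integrands lie in $[-2,2]$. By Hoeffding's inequality, a template that $(P,p)$ does not pass is accepted with probability at most $e^{-\sqrt N/8}$. Step 1 and a union bound give $\mathbb P(\hat b<r_p(x))\le\delta_n$. Since $u(r_p(x))\ge\alpha$,
$$
\pi_{\varphi_n}(P,p;x)\le\frac{\alpha}{\alpha+\delta_n}\big(u(r_p(x))+\delta_n\big)\le u(r_p(x)).\tag{3}
$$
Thus $\varphi_n$ is valid for every $n$.

A template that $(P,p)$ passes is accepted with probability tending to one, and $\delta_n\to0$. Step 2 gives $\liminf_n\pi_{\varphi_n}\ge u(\bar r_{P,p}(x))$ when $\bar r_{P,p}(x)<1$. When $\bar r_{P,p}(x)=1$, the same bound follows from $u(\hat b)\ge\alpha$. Part (a) supplies the matching upper bound. $\square$

**Corollary 5** (The two extreme classes). *If $\mathcal F=\{p\}$, then $\bar r_{P,p}=r_p$. If $\mathcal F$ consists of all experts, or of all deterministic experts, and $B(x)\ne\emptyset$, then*
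$$
\bar r_{P,p}(x)=\begin{cases}1,&P(\{x\})=0,\\ r_p(x),&P(\{x\})>0.\end{cases}
$$

*Proof.* The first claim is immediate. If $P(\{x\})=0$, then almost surely no $z_j$ equals $x$. Changing $p(x)$ to a point mass in $B(x)$ then preserves every probe inequality. If $x$ is an atom, take $k=1$, $z_1=x$ and $h_1=b-\mathbf 1_{B(x)}$ for rational $b\in(r_p(x),1]$. $\square$

With Theorem 3(a), the singleton class gives the impossibility theorem of Zeng and Jing (2026). The unrestricted class gives that of Zeng (2025), at every non-atom.

In the following examples, $\mathcal Y=\{0,1\}$ and $B(x)=\{1\}$. We identify an expert with its failure probability.

**Example 6** (One spare neuron). Let $\mathcal X$ be the unit sphere in $\mathbb R^d$, $d\ge2$. Let $\mathcal F$ be the ReLU networks with one hidden layer of width $W$, arbitrary weights and biases, and a logistic output. Suppose $p$ needs at most $W-1$ hidden units. Given $z_1,\dots,z_k\ne x$, choose $t$ with $\max_jx^\top z_j<t<1$. Adding the unit $z\mapsto A(x^\top z-t)_+$ changes nothing at the $z_j$, and drives the failure probability at $x$ to one as $A\to\infty$. So $\bar r_{P,p}=1$ at every non-atom, although the class is finite-dimensional.

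**Example 7** (Impossibility without a nearby alternative). Let $P$ be uniform on $[0,1]$. Let $\mathcal F$ consist of $p\equiv\alpha$ and the indicators of finite unions of intervals. A probe that is positive on $p(z_j)$ is positive at some output $y_j$. For almost every $z$, some indicator in $\mathcal F$ equals $y_j$ at each $z_j$ and equals $1$ at $x$. Hence $\bar r_{P,p}\equiv1$, whereas the oracle never defers.

Here every other expert differs from $p$ by at least $\min\{\alpha,1-\alpha\}$ at every input. Under any input distribution, its data law is at least that far from the true one in total variation. Neither interpolation of $p$ nor the two-distribution argument of Zeng (2025) detects this impossibility.

**Example 8** (A monotone score). Let $\mathcal F$ be the nondecreasing functions $[0,1]\to[0,1]$. For rational $b\in[0,1]$, put $A_b=\{p<b\}$. The probe $h(y)=b-y$ at any $z\in A_b\cap[x,1]$ gives $U\le b$. The set $A_b\cap[x,1]$ has positive mass for almost every $x\in A_b$. Hence $\bar r_{P,p}=p$ almost everywhere, for every $P$. Exact pointwise validity is then compatible with oracle expert usage in the limit.

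## 4 The minimax price of conditional PAC efficiency

Theorem 3 treats each instance separately. For a uniform statement, define the minimax excess expert usage
$$
\mathcal M_n(\mathcal F)=\inf_{\varphi\text{ valid}}\ \sup_{P,\ p\in\mathcal F}\ \int\big[u(r_p(x))-\pi_\varphi(P,p;x)\big]\,P(dx).
$$
The trivial router shows that $\mathcal M_n\le1-\alpha$.

**Definition 9** (Mixed stars). Let $k\ge2$, $\eta>0$ and $b\in[0,1]$. Let $\nu$ be a finitely supported distribution on $\Delta$ with mean $c$. A list $z_1,\dots,z_k$ of inputs with a common failure set $B$, repetitions allowed, is a *$(k,\eta)$-star with base $\nu$ and tip $b$* if both conditions below hold.

- **(S1)** For all $a_1,\dots,a_k\in\operatorname{supp}\nu$, some $q\in\mathcal F$ has $\|q(z_j)-a_j\|\le\eta$ for all $j$.
- **(S2)** For every $i$ and all $h_1,\dots,h_k\in[-1,1]^{\mathcal Y}$, some $q\in\mathcal F$ has $r_q(z_i)\ge b$ and $\langle h_j,q(z_j)-c\rangle\ge-\eta$ for all $j\ne i$.

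Its *gap* is $\int u(a(B))\,\nu(da)-u(b)$. Let $\Gamma_{k,\eta}$ be the supremum of the gaps of $(k,\eta)$-stars, and put $\Gamma(\mathcal F)=\inf_{k,\eta}\Gamma_{k,\eta}$.

The constant list $z_j=x$, with base $\delta_{p(x)}$ and tip $r_p(x)$, shows that $\Gamma_{k,\eta}\ge0$. Sublists of stars are stars with the same base and tip.

**Theorem 10** (Exact minimax price). *For every separable class $\mathcal F$,*
$$
\mathcal M_n(\mathcal F)\ge\Gamma(\mathcal F)\quad\text{for all }n,\qquad \lim_{n\to\infty}\mathcal M_n(\mathcal F)=\Gamma(\mathcal F).
$$

**Remark 11.** Condition (S1) supplies a random expert whose outputs look like independent draws from $c$. Condition (S2) lets experts with failure probability at least $b$ at any one chosen point imitate those outputs. The theorem says that this configuration accounts for the entire limiting price, with no constant factor lost.

The proof uses the following terms. A *rounding of accuracy $\gamma$* is a Borel map $v\mapsto[v]$ from $\Delta$ to a finite alphabet $\mathcal G\subset\Delta$ with $\|v-[v]\|\le\gamma$. An expert $q$ *displays* the word $([q(z_1)],\dots,[q(z_k)])$ on the tuple $z$. The *type* of $z$ for a class is the set of words displayed on $z$ by its members. A list is *$k$-homogeneous* if all its length-$k$ sublists, taken in order, have the same type.

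Ramsey's theorem (Ramsey, 1930) states that, given $k$, $M$ and a finite number of colors, every coloring of the $k$-subsets of a sufficiently large finite set is constant on the $k$-subsets of some $M$-subset. There are at most $2^{|\mathcal G|^k}$ types. So every sufficiently long list has a $k$-homogeneous sublist of any prescribed length, and the length required does not depend on the list.

*Proof of Theorem 10.* *Lower bound.* Fix a valid $\varphi$, an integer $M\ge2$, a number $\eta\in(0,1)$ and a rounding of accuracy $\eta$. Let $\mathcal H_\eta$ be a finite $\eta$-net as before. Put $J=|\mathcal H_\eta|$ and $T=M|\mathcal G|^J$. Since $\Gamma_{k,\eta}\ge\Gamma$ for every $k$, Ramsey's theorem gives a $(2TJ+1,\eta)$-star that has gap at least $\Gamma-\eta$ and is $M$-homogeneous for $\mathcal F$. Denote its first $M$ entries by $z_1,\dots,z_M$.

Apply (S2) at the middle entry of the star, with the probes cycling $T$ times through $\mathcal H_\eta$ on each side. Let $q$ be the resulting expert. By the pigeonhole principle, $q$ displays the same word $(l_h)_{h\in\mathcal H_\eta}$ on $M$ of the left cycles. These letters satisfy $\langle h,l_h-c\rangle\ge-2\eta$. Lemma 16 gives a distribution $\lambda$ on them whose mean is within $4\eta$ of $c$. The right side yields $\lambda'$ in the same way. Let $t$ be the letter at the middle entry, so that $t(B)\ge b-\eta$.

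Fix $i\le M$. Draw a word $w$ of length $M$ with independent letters: $w_j\sim\lambda$ for $j<i$, $w_i=t$, and $w_j\sim\lambda'$ for $j>i$. The expert $q$ displays $w$ on some sublist. Indeed, take one suitable entry from each of $i-1$ selected left cycles, then the middle entry, then one from each of $M-i$ selected right cycles. By homogeneity, some $q_w\in\mathcal F$ displays $w$ on $z_1,\dots,z_M$. It has $r_{q_w}(z_i)\ge b-2\eta$.

Separately, draw $a=(a_1,\dots,a_M)\sim\nu^M$, and let $p_a\in\mathcal F$ be given by (S1) on $z_1,\dots,z_M$. Let $P=M^{-1}\sum_j\delta_{z_j}$, and generate the calibration inputs by drawing uniform indices. With probability at least $1-n^2/M$, these indices are distinct and differ from $i$. Given such indices, the law of the outputs is within $5n\eta$ of $c^{\otimes n}$ under the mixture over $w$. It is within $n\eta$ of $c^{\otimes n}$ under the mixture over $a$. Therefore
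$$
\begin{aligned}
\mathbb E_a\,\pi_\varphi(P,p_a;z_i)
&\le\mathbb E_w\,\pi_\varphi(P,q_w;z_i)+6n\eta+n^2/M\\
&\le u(b)+2\eta/\alpha+6n\eta+n^2/M.
\end{aligned}
$$
Also $\mathbb E_a\,u(r_{p_a}(z_i))\ge\int u(v(B))\,\nu(dv)-\eta/\alpha$. Averaging over $i$ shows that some $p_a$ has excess usage at least
$$
\Gamma-\eta-3\eta/\alpha-6n\eta-n^2/M.
$$
Let $\eta\downarrow0$ and $M\to\infty$.

*Upper bound.* Fix $k$, $\eta$ and $0<\gamma<\min\{1,\eta/14\}$. Take a rounding of accuracy $\gamma$ and the block length $M$ from Lemma 17. Put the $n$ calibration inputs and the test input in uniformly random order. From this list, repeatedly remove the lexicographically first set of $M$ positions that share a failure set and form a $k$-homogeneous sublist for $\mathcal F_0$. Call these sets blocks.

The construction is measurable because $\mathcal F_0$ is countable. It uses neither the outputs nor the position of the test input. There are finitely many failure sets, so Ramsey's theorem leaves at most $R$ positions outside the blocks, where $R$ does not depend on $n$ or on the list.

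If the test input lies in a block, apply the rule of Lemma 17. Otherwise defer. Given the list and the test position, the other outputs are independent with laws $p(z_j)$. Lemma 17(i) therefore gives validity. When the test input has law $P$, its position is uniform given the list. Lemma 17(ii) then gives
$$
\mathcal M_n\le\Gamma_{k,\eta}+9\gamma/\alpha+R/(n+1).
$$
Let $n\to\infty$, then $\gamma\downarrow0$, and take the infimum over $k$ and $\eta$. $\square$

**Example 12** (An approximately monotone score). In the binary setting with $\mathcal X=[0,1]$, fix $0\le\delta\le1-\alpha$. Let $\mathcal F^\delta$ consist of all $q$ with $q(z)\le q(z')+\delta$ whenever $z\le z'$. Then
$$
\lim_{n\to\infty}\mathcal M_n(\mathcal F^\delta)=\frac{\delta}{\alpha+\delta}.
$$
For the lower bound, take distinct points, base $\delta_\alpha$ and tip $\alpha+\delta$. The constant $\alpha$ and the functions $\alpha+\delta\mathbf 1_{\{z_i\}}$ verify (S1) and (S2).

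For the upper bound, take any $(k,\eta)$-star and put $d=\delta+2\eta$. Applying (S1) and (S2) to two entries $z_i\le z_j$ shows that $\operatorname{supp}\nu$ lies in an interval of length $d$ and that $b\le c+d$. The gap is thus at most $\int u\,d\nu-u(c+d)$. Moving the support points below $\alpha$ up to $\alpha$ does not decrease this expression. So assume that the support lies in $[a,a+d]$ with $a\ge\alpha$, and write $c=a+\lambda d$. By convexity of $\alpha/t$, the gap is at most
$$
\frac{(1-\lambda)\alpha}{a}+\frac{\lambda\alpha}{a+d}-\frac{\alpha}{a+(1+\lambda)d}
\le\frac{\alpha d}{a(a+d)}\le\frac d{\alpha+d},
$$
since the left side decreases in $\lambda$. Let $\eta\downarrow0$. Every price in $[0,1-\alpha]$ therefore occurs.

**Remark 13** (Infinite output spaces). Finiteness of $\mathcal Y$ is unnecessary when the class restricts only failure probabilities. Let $\mathcal Y$ be standard Borel, and suppose there are Borel maps with $y_0(x)\notin B(x)$ and $y_1(x)\in B(x)$. Let $\mathcal F=\{p:r_p\in\mathcal F'\}$ for a separable binary class $\mathcal F'$. Any algorithm for $\mathcal F'$ can be run on the failure indicators.

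Conversely, fix $p\in\mathcal F$. For $l\in\{0,1\}$, let $K_l(x)$ be $p(x)$ conditioned on $\mathbf 1_{B(x)}(Y)=l$, or $\delta_{y_l(x)}$ if that event is null. Replace each binary output $l$ at an input $x$ by a draw from $K_l(x)$. This turns each $r\in\mathcal F'$ into the expert $(1-r)K_0+rK_1\in\mathcal F$, and it turns $r_p$ into $p$. A valid algorithm for $\mathcal F$ thus becomes a valid algorithm for $\mathcal F'$ with the same routing probabilities. Both theorems follow for $\mathcal F$, with $\bar r$ and $\Gamma$ computed in $\mathcal F'$. When $\mathcal F'$ is $\{0,1\}$-valued, the same reduction works within deterministic experts.

## 5 Conclusion

Whether a pointwise PAC guarantee permits savings depends on what is known about the expert. The function $\bar r$ measures this exactly for each instance, and $\Gamma$ measures it exactly in the worst case. A finite-dimensional model can leave the impossibility intact, while a monotone score removes it.

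The impossibility bounds and the validity of our routers hold at every sample size. Attainment is asymptotic, and the routers are not designed to be computationally practical. We do not determine optimal rates of convergence to either limit.

## A Technical Lemmas

**Lemma 14** (Validity at every input). *If $\varphi$ is valid, then $\pi_\varphi(Q,q;x)\le u(r_q(x))$ for all $Q$, all $q\in\mathcal F$ and all $x$.*

*Proof.* For $t\in(0,1)$, the point $x$ is an atom of $Q_t=(1-t)Q+t\delta_x$, so the bound holds for $Q_t$. The calibration laws under $Q_t$ and $Q$ are within $nt$ in total variation. Let $t\downarrow0$. $\square$

This step is standard; compare Angelopoulos et al. (2024, Theorem 4.5).

**Lemma 15** (Rectangles). *Let $\mathcal C$ be an algebra generating the Borel sets of $\mathcal X$.*

*(i) Every Borel function $\mathcal X^k\to[0,1]$ is an $L^1(P^k)$ limit of $[0,1]$-valued functions, each constant on the products of cells of some finite partition of $\mathcal X$.*

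*(ii) If $P^k(T)>0$ and $\kappa\in(0,1)$, some rectangle $C$ with sides in $\mathcal C$ has $P^k(C)>0$ and $P^k(T\mid C)>1-\kappa$.*

*Proof.* Finite disjoint unions of such rectangles form an algebra generating the product $\sigma$-field. They therefore approximate every Borel set in measure. Approximation by simple functions gives (i). For (ii), choose such a union $A$ with $P^k(A\triangle T)<\kappa P^k(T)/2$. Then $P^k(A\setminus T)<\kappa P^k(A)$, and one of its rectangles satisfies the same inequality. $\square$

**Lemma 16** (Probes and convex hulls). *Let $\mathcal H_\theta$ be a finite $\theta$-net of $[-1,1]^{\mathcal Y}$, and let $t\ge0$. Suppose $c,a_h\in\Delta$ satisfy $\langle h,a_h-c\rangle\ge-t$ for every $h\in\mathcal H_\theta$. Then some convex combination of the $a_h$ is within $t+2\theta$ of $c$.*

*Proof.* By the minimax theorem, the distance from $c$ to the convex hull equals $\max_{\|v\|_\infty\le1}\min_h\langle v,c-a_h\rangle$. Given $v$, choose $h$ within $\theta$ of it. Then $\langle v,c-a_h\rangle\le t+\theta\|c-a_h\|\le t+2\theta$. $\square$

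**Lemma 17** (Routing in a homogeneous block). *Fix $k\ge2$, $\eta>0$, $0<\gamma<\min\{1,\eta/14\}$ and a rounding of accuracy $\gamma$. There is an integer $M\ge k$ with the following property.*

*Let $z_1,\dots,z_M$ have a common failure set $B$ and be $k$-homogeneous for $\mathcal F_0$, with common type $\mathcal T$. There are randomized rules $\phi_i\in[0,1]$, each depending only on $B$, $\mathcal T$ and $(Y_j)_{j\ne i}$, such that for every $p\in\mathcal F$ and independent $Y_j\sim p(z_j)$:*

*(i) $\mathbb E\phi_i\le u(r_p(z_i))$ for every $i$;*

*(ii) $M^{-1}\sum_i\big[u(r_p(z_i))-\mathbb E\phi_i\big]\le\Gamma_{k,\eta}+9\gamma/\alpha$.*

*Proof.* Put $\beta=\gamma/|\mathcal G|$. Choose integers $K$, $S$ and $L$ with
$$
\frac{2k}K\le\gamma,\qquad \frac K{S\beta^2}\le\gamma,\qquad \frac{K|\mathcal Y|}{\gamma\sqrt L}\le\gamma,
$$
and let $M=K^SL$.

For $c\in\Delta$, call $b\in\{a(B):a\in\mathcal G\}$ *admissible for $c$* if, for every $i'\le k$ and all $h_1,\dots,h_k\in[-1,1]^{\mathcal Y}$, some word $v\in\mathcal T$ satisfies
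$$
v_{i'}(B)\ge b,\qquad \langle h_j,v_j-c\rangle\ge-8\gamma\quad(j\ne i').
$$
Let $b^*(c)$ be the largest admissible value, or $1$ if there is none.

*The rule at position $i$.* Draw a level $s$ uniformly from $\{0,\dots,S-1\}$. Cut the block into $K^s$ equal consecutive *windows*, and let $W$ be the window containing $i$. Cut $W$ into $K$ equal consecutive *pieces*, each of length at least $L$. If $i$ lies in one of the first $k$ or last $k$ pieces, set $\phi_i=0$.

Otherwise, compute the empirical output distribution of each piece not containing $i$, and let $\hat c$ be that of the first piece. If any of them is farther than $6\gamma$ from $\hat c$, set $\phi_i=0$. In the remaining case, set
$$
\phi_i=\frac{\alpha}{\alpha+\gamma}\,u\big(b^*(\hat c)+\gamma\big).\tag{4}
$$

The rule does not depend on $p$, and both claims are closed conditions on $(p(z_j))_{j\le M}$. We may therefore assume $p\in\mathcal F_0$. Then every word displayed by $p$ on a length-$k$ sublist belongs to $\mathcal T$.

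Let $\Omega$ be the event that, in every piece of $W$ not containing $i$, the empirical output distribution is within $\gamma$ of the average of $p$. It is then within $2\gamma$ of the average of $[p]$. The expected deviation in one piece is at most $|\mathcal Y|/\sqrt L$. Markov's inequality and a union bound give $\mathbb P(\Omega^c\mid i,s)\le\gamma$.

*Proof of (i).* Suppose $\Omega$ holds and the rule reaches (4). In every piece not containing $i$, the average of $[p]$ is within $8\gamma$ of $\hat c$. For each $h\in[-1,1]^{\mathcal Y}$, such a piece therefore contains an entry $z$ with
$$
\langle h,[p(z)]-\hat c\rangle\ge-8\gamma.
$$
There are at least $k$ pieces on each side of $i$. Given $i'$ and $h_1,\dots,h_k$, we can thus form a length-$k$ sublist with $z_i$ in place $i'$ and suitable entries from distinct pieces in the other places. Hence $[p(z_i)](B)$ is admissible for $\hat c$.

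It follows that $b^*(\hat c)$ is admissible and that $b^*(\hat c)+\gamma\ge r_p(z_i)$. The computation in (3), with $\gamma$ in place of $\delta_n$, proves (i).

*Proof of (ii).* Let $i$ be uniform. For an interval $V$ of positions, let $\nu_V$ be the empirical distribution of the letters $[p(z_j)]$, $j\in V$. The distributions for the windows containing $i$ at levels $0,\dots,S$ form a martingale in the unit ball of $\ell^2(\mathcal G)$. Its expected squared increments sum to at most one. Since $s$ is uniform,
$$
\mathbb E\sum_{V\text{ a piece of }W}\|\nu_V-\nu_W\|_2^2\le K/S.
$$
Call $W$ *regular* if $\|\nu_V-\nu_W\|_\infty<\beta$ for all its pieces $V$. It is irregular with probability at most $K/(S\beta^2)\le\gamma$. So with probability at least $1-3\gamma$, the window is regular, $i$ avoids its first and last $k$ pieces, and $\Omega$ holds. We work on this event.

Let $c_W$ be the mean of $\nu_W$. The average of $[p]$ on each piece is within $|\mathcal G|\beta=\gamma$ of $c_W$. All the computed empirical distributions are therefore within $3\gamma$ of $c_W$, and the rule reaches (4).

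Let $\nu$ be $\nu_W$ conditioned on the letters of mass at least $\beta$. The discarded mass is less than $\gamma$, so $\|\nu-\nu_W\|_1\le2\gamma$. The mean $c$ of $\nu$ is thus within $5\gamma$ of $\hat c$.

By regularity, every letter in $\operatorname{supp}\nu$ occurs in every piece. Hence $(\operatorname{supp}\nu)^k\subseteq\mathcal T$, which gives (S1) for $z_1,\dots,z_k$. Admissibility of $b^*(\hat c)$ gives (S2), with tip $\max\{b^*(\hat c)-\gamma,0\}$ and tolerance $8\gamma+5\gamma+\gamma\le\eta$. These points form a $(k,\eta)$-star, so
$$
\int u(a(B))\,\nu(da)\le\Gamma_{k,\eta}+u\big(b^*(\hat c)-\gamma\big).
$$
Let $\bar u_W$ be the average of $u(r_p(z_j))$ over $W$. The Lipschitz property of $u$ yields
$$
\begin{aligned}
\bar u_W&\le\int u(a(B))\,\nu(da)+2\gamma+\gamma/\alpha\\
&\le\Gamma_{k,\eta}+u\big(b^*(\hat c)+\gamma\big)+5\gamma/\alpha\\
&\le\Gamma_{k,\eta}+\phi_i+6\gamma/\alpha.
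\end{aligned}
$$
Off the event, $\bar u_W-\phi_i\le1$. Finally, $\mathbb E\bar u_W=M^{-1}\sum_ju(r_p(z_j))$ and $\Gamma_{k,\eta}\ge0$. Taking expectations proves (ii). $\square$
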